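# Event-Triggered Safety Beyond Barrier Functions: The Critical Trigger Slope Is One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered controllers save resources by updating the input only when the sampling error reaches a threshold. Their safety is usually derived from a barrier function, which requires the controller to be safe already in continuous time. We show that how far this requirement can be relaxed depends on the slope (Lipschitz constant) of the threshold. Consider a locally Lipschitz plant with a compact convex input set and a compact safe set, in which some smooth feedback, safe or not, has finitely many equilibria. Suppose some causal controller keeps a set of initial states safe, with positive clearance and under small enough disturbances. Then so does a smooth static feedback with a smooth threshold of slope at most $\Lambda$, for every $\Lambda>1$, with a minimum interevent time independent of $\Lambda$. The constant one is optimal. In a planar counterexample, where the trigger may fire once the error reaches a fraction $\kappa$ of the threshold, a safe design with a continuous controller exists if and only if $\kappa\Lambda>1$.

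## I. Introduction

A digital controller for a safety-critical system must keep the state out of danger while leaving time between input updates. Event-triggered control holds the input until the state has moved a prescribed distance from its last sample [1]. Taylor, Ong, Cortés and Ames [2] showed that such a rule gives safety with a *minimum interevent time* (MIET) when a Lipschitz controller admits a barrier function with the *strong input-to-state safe* (ISSf) property. We ask how far this hypothesis can be weakened without changing the architecture.

Later work has treated exact safety under sample-and-hold [3], margins for periodic sampling [4], and joint stability and safety [5], in each case starting from a barrier function. The existence of barrier functions and continuous safe controllers is studied in [6], [7], and can fail for topological reasons. The simplest failure is Buridan's principle [8]: if a vehicle cannot stop and its path depends continuously on its initial state, then some path between a left turn and a right turn hits the obstacle. Established remedies use discontinuous feedback [9], [10] or logic variables [11].

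A trigger offers a third possibility, since event times can be discontinuous functions of the state [12]. The difficulty is that a smooth controller interpolates between the useful inputs, and the intermediate inputs may be unsafe. The trigger must never sample them, although it sees only the norm of the error and one scalar function of the current state.

Our main result is that, under a mild condition on equilibria, every slope above one suffices. The barrier hypothesis of [2] can then be replaced by robust viability, which any robustly safe controller requires. A counterexample shows that slope one does not suffice and gives the exact trade-off between slope and trigger accuracy for that plant. The key step is that a typical small perturbation of a constant threshold, among those of a given slope above one, confines the events of moving trajectories to small separated cells. To our knowledge, this localization and the critical slope are new.

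## II. Threshold Triggers and Barrier Functions

This section defines the class of designs and recalls the result of [2]. Consider

$$\dot x=f(x,u)+w,\qquad x\in\mathbb R^n,\quad u\in U,\tag{1}$$

where $f$ is locally Lipschitz, $U\subset\mathbb R^m$ is compact and convex, and $w$ is a bounded measurable disturbance. We are given a compact *safe set* $\mathcal C$ and a nonempty set $X_0\subset\mathcal C$ of initial states.

*Notation:* Norms are Euclidean, and smooth means $C^\infty$. The constant $F>0$ bounds $\|f\|$ on $\mathcal C\times U$. The compact set $\mathcal C^{-\eta}$ consists of the points whose closed $\eta$-ball lies in $\mathcal C$.

**Definition 1** (*Design and Slope*). A *design* consists of a continuous controller $k:\mathbb R^n\to U$ and a Lipschitz threshold $\rho:\mathbb R^n\to(0,\infty)$. Its *slope* is the Lipschitz constant of $\rho$. It is *smooth* if $k$ and $\rho$ are.

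Given event times $0=t_0<t_1<\cdots$, write $x_i=x(t_i)$. During the *hold* from $t_i$ to $t_{i+1}$, the input is $k(x_i)$ and the error is $e=x_i-x$. The usual trigger is the *first-crossing rule*

$$t_{i+1}=\min\{t>t_i:\|e(t)\|=\rho(x(t))\}.\tag{2}$$

We also allow imprecise triggers.

**Definition 2** (*Execution*). For an *accuracy* $\kappa\in(0,1]$, a $\kappa$-*execution* is a concatenation of holds such that $\|e\|\le\rho(x)$ throughout each hold and $\|e\|\ge\kappa\rho(x)$ whenever a hold ends.

Rule (2) produces a $\kappa$-execution for every $\kappa$.

The strong ISSf barrier property of a $C^1$ function $h$ is the inequality

$$\nabla h(x)\cdot f(x,k(x+e))\ge-\alpha(h(x))+d-\iota(\|e\|)\quad\text{for all }x,e,\tag{3}$$

where $d>0$, $\alpha$ is of extended class $\mathcal K_\infty$, and $\iota$ is of class $\mathcal K_\infty$. Suppose that $w=0$, that $k$ and $\iota$ are Lipschitz, and that the dynamics are bounded. Theorem 1 of [2] states that (2) keeps $\{h\ge0\}$ invariant, with a MIET, when

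$$\rho(x)=\iota^{-1}\big(\beta(h(x))-\alpha(h(x))+\sigma d\big).\tag{4}$$

Here $\sigma\in(0,1]$, and $\beta\ge\alpha$ is an extended class $\mathcal K_\infty$ tuning function. The choice $\beta=\alpha$ gives a constant threshold.

Setting $e=0$ in (3) shows that $\{h\ge0\}$ is also invariant when $k$ is applied continuously. This approach therefore covers only tasks that continuous feedback can already perform.

## III. Robust Viability

We next describe what an unrestricted controller can achieve. A *strategy* maps disturbance signals to measurable $U$-valued inputs. It is *causal* if disturbances that agree almost everywhere on $[0,t]$ produce inputs that do too, for every $t$.

**Definition 3** (*Robust Viability*). A state is $\eta$-*viable* if some causal strategy keeps the solution from that state in $\mathcal C^{-\eta}$ for all time, whenever $\|w\|\le\eta$. The set $X_0$ is *robustly viable* if all its points are $\eta$-viable for a common $\eta>0$.

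**Definition 4** (*Robust Safety*). A design is *robustly safe* if there are $\kappa<1$ and $\eta'>0$ such that every $\kappa$-execution from $X_0$ with $\|w\|\le\eta'$ stays in $\mathcal C^{-\eta'}$.

Rule (2) defines a causal strategy, so robust viability is necessary for a robustly safe design.

Robust viability also follows from (3) when $\mathcal C=\{h\ge0\}$ and $X_0$ is a compact subset of $\{h>0\}$. Indeed, for small $c>0$ and small disturbances, the continuous loop has $\dot h>0$ on $\{h=c\}$.

We will use a standard fact from differential games [9], [13].

**Lemma 1** (*Extremal Aiming*). *Let $\mathcal W$ be the closure of the set of $\eta$-viable states. Let $y\notin\mathcal W$, let $z\in\mathcal W$ be a nearest point to $y$, and put $\nu=(y-z)/\|y-z\|$. Then $\nu\cdot f(z,u)\le-\eta$ for some $u\in U$.*

*Proof.* Otherwise there is $a>0$ with $\nu\cdot f(z,u)+\eta\ge2a$ for all $u\in U$. Start from an $\eta$-viable state $z'$ near $z$, and apply its strategy against $w\equiv\eta\nu$. Every state reached is $\eta$-viable, since by causality the rest of the strategy can be used from there.

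For small $t$, uniformly in $z'$, we have $\nu\cdot(x(t)-z')\ge at$ and $\|x(t)-z'\|\le(F+\eta)t$. Letting $z'\to z$ along a subsequence gives $z_t\in\mathcal W$ with

$$\|y-z_t\|^2\le\|y-z\|^2-2at\|y-z\|+(F+\eta)^2t^2.$$

For small $t>0$ this contradicts the choice of $z$. ∎

## IV. Towards Safety without Barriers: The Role of the Slope

One might expect sampling alone to remove the limitations of continuous feedback. For slopes below one and short holds, however, trajectories still depend continuously on the initial state. This is an instance of the familiar principle that transversal crossings preserve continuity.

**Lemma 2** (*Continuity below Slope One*). *Let $w=0$, let $f(\cdot,u)$ be $L$-Lipschitz on $\mathbb R^n$ for all $u\in U$, and use rule (2) with a design of slope $\Lambda$. Suppose that, in the execution from $x_0$, every hold starting by time $\bar t$ lasts at most $T$, where*

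$$\Lambda^2+(e^{LT}-1)^2<1.$$

*Then $x(\bar t)$ is continuous in the initial state at $x_0$.*

*Proof.* Choose $T'>T$ satisfying the same inequality, and put $\theta=e^{LT'}-1$. Extend one of these holds to duration $T'$, measuring time from its start. Since the hold ends, its velocity never vanishes. Grönwall's inequality gives $\|\dot x(t')-\dot x(t)\|\le\theta\|\dot x(t)\|$ for $0\le t'\le t\le T'$. Thus $(x(t)-x(0))/t$ lies within $\theta\|\dot x(t)\|$ of $\dot x(t)$, and

$$\tfrac{d}{dt}\|e\|\ge\sqrt{1-\theta^2}\,\|\dot x\|>\Lambda\|\dot x\|.$$

Hence $\|e\|-\rho(x)$ increases strictly through zero. Its first zero, and so the next sample, depend continuously on the current sample. The state is bounded on $[0,\bar t]$ and $\rho$ is positive, so only finitely many events occur there. Induction on the events completes the proof. ∎

### A. Counterexample

Write $x=(s,y)$ and consider the plant

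$$\dot s=\min\{1,\,3-s\},\qquad \dot y=u,\qquad U=[-1,1],\tag{5}$$

with

$$\mathcal C=\{x:\|x\|\le5,\ \|x-(1,0)\|\ge\tfrac1{10}\},\qquad X_0=\{0\}\times[-1,1].$$

The vehicle advances at unit speed until it has passed a circular obstacle.

The set $X_0$ is robustly viable with $\eta=0.01$. If $y(0)\ge0$, apply $u=2-y$, saturated to $U$. Under any such disturbance,

$$\min\{1,0.99t\}\le y\le2.01,\qquad 0\le s\le\min\{1.01t,\,3.01\},$$

which keeps the state in $\mathcal C^{-\eta}$. The case $y(0)<0$ is symmetric.

No locally Lipschitz feedback is safe when applied continuously. The value $y(1)$ is continuous in $y(0)$, nonnegative for $y(0)=1$, and nonpositive for $y(0)=-1$. Some trajectory therefore passes through $(1,0)$. In particular, no such feedback admits a function $h$ satisfying (3) with $X_0\subset\{h\ge0\}\subset\mathcal C$.

**Theorem 1** (*Slope versus Accuracy*). *Let $\kappa\in(0,1]$ and $\Lambda\ge0$. For (5) with $w=0$, there is a design of slope at most $\Lambda$ whose $\kappa$-executions from $X_0$ all stay in $\mathcal C$ if and only if*

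$$\kappa\Lambda>1.$$

*In that case the design can be chosen smooth.*

*Proof. Necessity.* Suppose $\kappa\Lambda\le1$. We only consider times $t\le1$, so we may replace the plant by $\dot x=(1,u)$, for which $L=0$.

For $\gamma\in[1/2,1)$, apply rule (2) with the threshold $\gamma\kappa\rho$. Its slope is below one and its holds are straight, so every hold ends and Lemma 2 applies. The intermediate value argument above gives an execution through $(1,0)$.

Up to time $1$, these executions stay in $[0,1]\times[-2,2]$, where the thresholds have a common positive lower bound. Their numbers of events are therefore bounded. Along a sequence $\gamma\to1$, we may assume that this number is constant and that the initial states and event times converge. By continuity of $k$, the trajectories converge uniformly on $[0,1]$.

The limit satisfies $\|e\|\le\kappa\rho(x)$, with equality at the end of each hold. It is thus the beginning of a $\kappa$-execution, and it passes through $(1,0)\notin\mathcal C$.

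*Sufficiency.* Let $\lambda=\kappa\Lambda>1$. Choose $b\in(0,1]$ with $c:=\sqrt{1+b^2}<\lambda$, and put

$$s_*=b/80,\qquad a=(1-c/\lambda)s_*,\qquad P=\{a\}\times(-\infty,0],\qquad G=P\cup\{s\ge\tfrac14\}.$$

By mollification, there is a smooth $\rho$ of slope at most $\Lambda$ with

$$\Lambda\operatorname{dist}(x,G)<\rho(x)<\Lambda\operatorname{dist}(x,G)+a.$$

Let $k(s,y)=-b\,\phi(s)+\psi(s)g(y)$, where the following functions are smooth:

- $\phi$ takes values in $[0,1]$, is supported in $(0,1/8)$, and equals $1$ on $[a/2,s_*]$;
- $\psi$ takes values in $[0,1]$, is supported in $(1/4,3/2)$, and equals $1$ on $[0.3,1.2]$;
- $g$ takes values in $[-1,1]$, equals $-1$ for $y\le-b/10$, and equals $1$ for $y\ge0$.

While $s\le1/4$, the input lies in $[-b,0]$, so $\|e\|\le cs$. An event with $0<s\le1/4$ therefore requires $\lambda\operatorname{dist}(x,G)\le cs$. Since $\operatorname{dist}(x,P)\ge\max\{|s-a|,y\}$, every such event is of one of two kinds:

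- *early*, with $a/2\le s\le s_*$ and $y\le s_*$;
- *late*, with $s\ge1/8$.

If an early event occurs, the input equals $-b$ from that event until at least $s=1/8$. At that point

$$y\le s_*-b(\tfrac18-s_*)\le-b/10,$$

and all later inputs are nonpositive.

If no early event occurs, the input is zero up to $s=1/4$. At $s=a$ we have $a=\|e\|\le\rho(a,y(0))$. Since $\rho<a$ on $P$, this forces $y(0)>0$, and all later inputs are nonnegative.

For $s\ge1/4$ we have $\|e\|<a\le1/80$. In both cases, then, $|y|$ grows at unit rate for $0.4\le s\le1.2$. It follows that $|y|\ge1/2$ for $s\ge0.9$, so the obstacle is avoided. Finally, $u=0$ for $s\ge1.6$, so $|y|\le2.6$ and $0\le s<3$ at all times. ∎

For slopes strictly below one, the necessity argument works with $\kappa=\gamma=1$. The exact rule (2) then already produces a collision.

The safe design works because the threshold outgrows the error over part of the path, and no event can occur there. The next section creates such regions for all directions of motion at once.

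## V. Event-Triggered Safety above Slope One

We now show that every slope above one suffices for a general class of plants.

**Theorem 2** (*Smooth Designs for Robustly Viable Sets*). *In the setting of Section II, assume that:*

1. *$X_0$ is robustly viable;*
2. *there is a smooth $k_0:\mathbb R^n\to U$ such that $f(x,k_0(x))=0$ has finitely many solutions in $\mathcal C$.*

*Then there is $\delta>0$ with the following property. For every $\Lambda>1$ and $\varepsilon>0$, there is a smooth, robustly safe design $(k,\rho)$ of slope at most $\Lambda$, with $|\rho-\delta|\le\varepsilon$ everywhere and $k=k_0$ near $X_0$. For suitable $\kappa$ and $\eta'$ in Definition 4, its executions from $X_0$ satisfy*

$$t_{i+1}-t_i\ge\tau:=\frac{\delta}{8F}.$$

We comment on the assumptions first. Assumption 1 is necessary. Assumption 2 does not ask $k_0$ to be safe or stabilizing, so $k_0$ can be a nominal controller chosen for another purpose. It holds whenever some constant input has finitely many equilibria. Examples include the unicycle, the counterexample of [2], and (5) with $k_0\equiv1$.

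The threshold is uniformly close to a constant, which is the form of (4) for $\beta=\alpha$. The MIET does not deteriorate as $\Lambda\to1$, although the tolerated disturbance and trigger inaccuracy may.

The proof uses two lemmas. Fix a compact $D\subset\mathbb R^n$ and numbers $0<\lambda<\Lambda$ and $\ell,\varepsilon>0$. For a continuous function $p$ and $\gamma\ge0$, let $E_\gamma(p)$ be the set of $y\in D$ for which some unit vector $v$ satisfies

$$p(y-sv)\ge p(y)-\lambda s-\gamma\qquad\text{for all }s\in[0,\ell].\tag{6}$$

By compactness of the unit sphere, these sets are compact and decrease to $E_0(p)$ as $\gamma\downarrow0$.

Let $\mathcal F$ be the space of $\Lambda$-Lipschitz functions $\mathbb R^n\to[-\varepsilon,\varepsilon]$, which is complete in the supremum metric. We apply Baire's theorem in $\mathcal F$, a method borrowed from the study of typical Lipschitz functions [14].

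**Lemma 3** (*Typical Thresholds*). *For all $p$ in a dense $G_\delta$ subset of $\mathcal F$, the set $E_0(p)$ is totally disconnected.*

*Proof.* Fix $\lambda'\in(\lambda,\Lambda)$. For each unit $v$, the set $\{q:\|q\|<\Lambda,\ q\cdot v>\lambda'\}$ is open and nonempty. We can therefore cover the unit sphere by finitely many compact sets $\Sigma$, each with affinely independent vectors $q_0,\dots,q_n$ such that

$$\|q_j\|<\Lambda,\qquad q_j\cdot v\ge\lambda'\quad\text{for }v\in\Sigma.$$

Let $E^\Sigma(p)$ be the compact set of $y\in D$ satisfying (6) with $\gamma=0$ and some $v\in\Sigma$.

Fix $\Sigma$, one of its vectors $q$, and a rational number $c$. Put $A(x)=q\cdot x-c$ and

$$\mathcal G=\{p\in\mathcal F:\ p(y)\ne A(y)\text{ for all }y\in E^\Sigma(p)\}.$$

The complement of $\mathcal G$ is closed, since $D$ and $\Sigma$ are compact and (6) passes to uniform limits.

To show that $\mathcal G$ is dense, take $p\in\mathcal F$. After scaling slightly, we may assume $\sup|p|<\varepsilon$. Choose $t\in(0,1)$ with $t\lambda'-(1-t)\Lambda>\lambda$. For small $\xi>0$, define

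$$M=\max\{p-\xi,\ \min\{A,\ p+\xi\}\},\qquad \tilde p=(1-t)p+tM.$$

Then $\tilde p\in\mathcal F$ and $|\tilde p-p|\le\xi$. Also $|\tilde p-p|\le t|A-p|$, so $\tilde p(y)=A(y)$ forces $p(y)=A(y)$. Near such a point $M=A$. For $v\in\Sigma$ and small $s>0$, this gives

$$\tilde p(y)-\tilde p(y-sv)\ge\big(t\lambda'-(1-t)\Lambda\big)s>\lambda s.$$

Hence $y\notin E^\Sigma(\tilde p)$, and $\tilde p\in\mathcal G$.

By Baire's theorem, the intersection of the countably many sets $\mathcal G$ is a dense $G_\delta$. For $p$ in this intersection, each function $q_j\cdot y-p(y)$ takes only irrational values on $E^\Sigma(p)$. It is thus constant on every connected subset. So are the differences $(q_j-q_0)\cdot y$, and these determine $y$. Each $E^\Sigma(p)$ is therefore totally disconnected.

A finite union of compact totally disconnected subsets of $\mathbb R^n$ is totally disconnected, by the sum theorem for dimension zero [15, Ch. II]. This applies to $E_0(p)=\bigcup_\Sigma E^\Sigma(p)$. ∎

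**Lemma 4** (*Localization of Events*). *Let $D$ be compact, $\Lambda>1$, $L,\mu,\delta>0$, and $0<\varepsilon\le\delta/2$. There exist*

- *a smooth threshold $\rho$ of slope at most $\Lambda$ with $|\rho-\delta|\le\varepsilon$,*
- *numbers $\kappa\in[1/2,1)$ and $\bar w\in(0,\mu/4]$, and*
- *finitely many disjoint compact cells $G_j$ of diameter at most $\varepsilon$,*

*with the following property for every plant and controller. Suppose a hold of a $\kappa$-execution, with input $u$ and $\|w\|\le\bar w$, ends at $y\in D$. If $f(\cdot,u)$ is $L$-Lipschitz on the path of the hold and $\|f(y,u)\|\ge\mu$, then $y$ lies in a cell.*

*Proof.* Put

$$\theta=\frac{\Lambda-1}{2(\Lambda+1)},\qquad \lambda=1+\theta+\Lambda\theta=\frac{1+\Lambda}{2},\qquad \ell=\min\Big\{\frac{\theta\mu}{4L},\frac\delta8\Big\},\qquad \bar w=\frac{\theta\mu}{2},$$

and take $p$ from Lemma 3.

A compact totally disconnected subset of $\mathbb R^n$ splits into finitely many disjoint compact pieces of arbitrarily small diameter [15, Ch. II]. Split $E_0(p)$ in this way and thicken the pieces slightly. This gives disjoint compact cells $G_j$, of diameter at most $\varepsilon$, whose interiors cover $E_0(p)$. By compactness, they cover $E_\gamma(p)$ for some $\gamma>0$.

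Let $\rho$ be a mollification of $\delta+p$ with $|\rho-\delta-p|\le\gamma/3$. Mollification preserves the bounds on slope and range. Choose $\kappa\in[1/2,1)$ with $2(1-\kappa)\delta\le\gamma/3$.

Consider a hold from $x_i$ that ends at $y$ at time $t^*$. Put $\omega=\|f(y,u)\|$ and $v=f(y,u)/\omega$, and trace the hold backwards by $\zeta(s)=x(t^*-s/\omega)$. As long as $\|\zeta-y\|\le2\ell$, we have

$$\|\zeta'+v\|\le(2L\ell+\bar w)/\mu\le\theta\quad\text{almost everywhere}.$$

Since $1+\theta<2$ and $\|x_i-y\|\ge\kappa\rho(y)\ge\delta/4\ge2\ell$, the curve $\zeta$ is defined and obeys this estimate on all of $[0,\ell]$. On that interval, $\|\zeta(s)-(y-sv)\|\le\theta s$.

The error never exceeds the threshold during the hold, so

$$\rho(\zeta(s))\ge\|\zeta(s)-x_i\|\ge\kappa\rho(y)-(1+\theta)s.$$

Using the slope bound and $\rho\le2\delta$, we obtain

$$\rho(y-sv)\ge\rho(y)-\lambda s-\gamma/3.$$

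Thus $p$ satisfies (6), and $y\in E_\gamma(p)\subset\bigcup_jG_j$. ∎

Since the cells are separated, a smooth controller can take unrelated values on them. We will assign them the inputs of Lemma 1. The resulting position error is harmless when the cells are much smaller than a hold, as in Sontag's treatment of measurement errors [10].

*Proof of Theorem 2.*

*Step 1: constants.* Take $\eta$ from Assumption 1 and $\mathcal W$ from Lemma 1, so that $X_0\subset\mathcal W\subset\mathcal C^{-\eta}$. Let $V(x)=\operatorname{dist}(x,\mathcal W)$. Let $L>0$ be a Lipschitz constant of $f(\cdot,u)$ on $\mathcal C$, valid for all $u\in U$.

By Assumption 2, there is a positive $r\le\min\{\eta/4,\ \eta/(12L)\}$ such that $f(x,k_0(x))\ne0$ whenever $0<V(x)\le r$. Choose $\mu\in(0,\eta/2]$ such that

$$\|f(x,k_0(x))\|\ge2\mu\qquad\text{whenever } r/2\le V(x)\le r,\tag{7}$$

and put

$$\delta=\min\Big\{\frac{\eta r}{24F},\ \frac{\mu}{2L}\Big\}.$$

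Lemma 1 implies $F\ge\eta$, so $\delta\le r/24$. None of these constants depends on $\Lambda$ or $\varepsilon$.

Decrease $\varepsilon$ so that $\varepsilon\le\min\{\delta/2,\ \eta\tau/8\}$. Apply Lemma 4 with

$$D=\{V\le3r\}\subset\mathcal C^{-\eta/4}$$

to obtain $\rho$, $\kappa$, $\bar w\le\eta/8$, and the cells.

*Step 2: the controller.* Call a cell *active* if it meets the shell $S=\{r\le V\le2r\}$. For each active cell, choose $y_j\in G_j\cap S$, a nearest point $z_j\in\mathcal W$, and an input $u_j$ from Lemma 1.

If $\|x-y_j\|\le3\delta$, then $0<\|x-z_j\|\le3r$. Moreover, the unit vectors along $x-z_j$ and $y_j-z_j$ differ by at most $6\delta/r$. Therefore

$$\frac{x-z_j}{\|x-z_j\|}\cdot f(x,u_j)\le-\eta+3Lr+\frac{6F\delta}{r}\le-\frac\eta2.\tag{8}$$

For each active cell, take a smooth function $\chi_j$ with values in $[0,1]$ that equals $1$ on $G_j$ and is supported within distance $\varepsilon$ of it. Choose the supports disjoint from one another and from all other cells. Define

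$$k=\Big(1-\sum_j\chi_j\Big)k_0+\sum_j\chi_ju_j.$$

This controller is smooth and takes values in $U$. It equals $u_j$ on each active cell $G_j$. It equals $k_0$ on the inactive cells and on $\{V\le3r/4\}$.

*Step 3: safety.* Consider a $\kappa$-execution from $X_0$ with $\|w\|\le\bar w$. Every hold stays within $2\delta$ of its starting point. If $V(x_i)\le2r$, the hold therefore stays in $D$, where its speed is at most $2F$. If it ends, it has covered a distance of at least $\delta/4$, and so has lasted at least $\tau$.

We show by induction that every sample is of one of two types:

- (a) $V(x_i)<r$ and $k(x_i)=k_0(x_i)$;
- (b) $V(x_i)\le2r$ and $x_i$ lies in an active cell.

The initial state is of type (a). Also, any point of a cell with $V\le2r$ is of one of these types, because inactive cells miss $S$. Suppose now that the hold from $x_i$ ends at $x_{i+1}$.

If $x_i$ is of type (a) and $V(x_i)<r/2$, then $V(x_{i+1})<3r/4$. Hence $x_{i+1}$ is of type (a).

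If $x_i$ is of type (a) and $V(x_i)\ge r/2$, then (7) gives

$$\|f(x_{i+1},k(x_i))\|\ge2\mu-2L\delta\ge\mu.$$

By Lemma 4, $x_{i+1}$ lies in a cell, and $V(x_{i+1})\le r+2\delta\le2r$.

If $x_i$ is of type (b), say $x_i\in G_j$, then the hold stays within $3\delta$ of $y_j$. By (8), $\|f(x_{i+1},u_j)\|\ge\eta/2\ge\mu$, so $x_{i+1}$ lies in a cell. Again by (8), $\|x-z_j\|$ decreases at rate at least $\eta/2-\bar w\ge\eta/4$. Since $\|x_i-z_j\|\le V(y_j)+\varepsilon\le V(x_i)+2\varepsilon$, we obtain

$$V(x_{i+1})\le\|x_{i+1}-z_j\|\le V(x_i)+2\varepsilon-\eta\tau/4\le V(x_i)\le2r.$$

This completes the induction. Events are at least $\tau$ apart, and the execution stays in $D\subset\mathcal C^{-\eta/4}$ for all time. Definition 4 holds with $\eta'=\bar w$. ∎

Combining the two theorems identifies the critical slope.

**Corollary 1** (*Critical Slope*). *Fix $\Lambda\ge0$, and consider the problems of Section II that satisfy Assumption 2. Robust viability of $X_0$ is equivalent, for all these problems, to the existence of a robustly safe smooth design of slope at most $\Lambda$ if and only if $\Lambda>1$.*

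*Proof.* Robust viability is always necessary. For $\Lambda>1$ it is sufficient by Theorem 2. System (5) satisfies both assumptions, but for $\Lambda\le1$ Theorem 1 shows that every design has an unsafe execution. ∎

In particular, (5) has a smooth, robustly safe event-triggered controller with a MIET, although no Lipschitz controller and barrier function can certify its safety through (3). The hypothesis of [2] is thus not necessary for event-triggered safety from a given initial set. Theorem 1 also gives a price for approaching the critical slope: on this plant, the accuracy $\kappa$ in Theorem 2 must exceed $1/\Lambda$.

## VI. Conclusions

We have shown that slope one separates two regimes of threshold-triggered control. Above it, and under a finiteness condition on equilibria, a smooth static feedback with a nearly constant threshold solves every robust safety problem in our setting that any causal controller can solve, and it has a MIET. At or below it, a single obstacle can defeat every continuous controller.

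The general construction is an existence proof. It gives no bound on the derivatives of $k$ and no lower bound on $1-\kappa$. Obtaining such bounds remains open, as does deciding whether $\kappa\Lambda>1$ suffices for general plants at a prescribed accuracy $\kappa<1$.
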